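\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Speed Limit of Amortized Score--Hamiltonian Iteration: Optimal Barrier Crossing by Projected Langevin Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
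\maketitle

\begin{abstract}
Amortized score--Hamiltonian policy iteration projects the Langevin dynamics of the control onto a parametric family of samplers. We ask how fast the projected flow can move probability between the wells of a control cost $\kappa c(u)$ when the family may be chosen freely. The Langevin dynamics itself needs a time exponential in $\kappa$. For a frozen critic, we prove that the least time over all families is $(\Theta+o(1))\kappa$, in every dimension and for any finite number of wells. The constant $\Theta$ is the value of a brachistochrone problem for the weights of the wells, in the Kantorovich norm of the Agmon distance. For the quartic double well, a hyperbolic tangent step attains equality in the underlying speed limit, and its weights follow a Fisher--Rao flow. Finally, we couple this sampler to a moving critic. With finitely many parameters, the amortized iteration reaches any fixed accuracy in time $O(\kappa)$, while the exact iteration that it approximates stays suboptimal for an exponentially long time.
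\end{abstract}
\noindent\textbf{Keywords.} Policy iteration; Relaxed control; Langevin dynamics; Parametric Fokker--Planck equation; Metastability; Agmon distance; Speed limit.

\section{Introduction}
In entropy-regularized relaxed control \citep{wang2020}, the optimal policy is the Gibbs law of the Hamiltonian. \citet{fengC} compute it by running a Langevin diffusion in the control at every state, while the value evolves in the same fictitious time $\tau$. The score--Hamiltonian iteration of \citet{fengA} amortizes this scheme by projecting the Langevin velocity onto the motions of one parametric sampler. Such projections are also used for parametric Fokker--Planck equations \citep{liu2022,jin2025}. In these works the projection is an approximation, and the discarded velocity is an error. \citet{fengA} show that this error vanishes in the linear-quadratic class. Their experiments, however, have double-well costs. They report that a sampler built from hyperbolic tangents learns the masses of the wells but leaves too much density between them.

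For such costs the dynamics being approximated is very slow. If the cost is $\kappa c(u)$ with $\kappa$ large, the Langevin relaxation time is exponential in $\kappa$ \citep{bovier2005}, and on that scale the Wasserstein gradient flow becomes a reaction equation for the weights of the wells \citep{arnrich2012}. Gaussian mixtures do not remove the obstruction, since the Wasserstein metric on their weights is exponentially large \citep{li2023}. \citet{mcbride2026} argue that metastability is a structural limitation of Wasserstein samplers, and \citet{chen2026} prove exponential lower bounds for learning a transport along a geometric annealing path. The usual remedies change the dynamics, for instance by adding birth and death \citep{lu2019} or by changing the mobility \citep{engquist2024}.

We keep the dynamics and its clock, and ask: \emph{among all families of samplers, which one makes the projected flow fastest, and how fast is it?} The answer depends on the excess density between the wells. A bridge of mass $\cB/\kappa$ costs free energy of order $\cB$, and it carries a flux $j$ with dissipation of order $\kappa j^2/\cB$. The Langevin dynamics drains such a bridge at once. A family that cannot represent the draining keeps the bridge, and can use it to change the weights in time of order $\kappa$. However, the free energy must pay for both the bridge and the dissipation, and this limits the speed of every family.

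Our main result, Theorem~\ref{thm:main}, makes this balance exact. For a frozen critic, the optimal time is $(\Theta+o(1))\kappa$, where $\Theta$ is given by the finite-dimensional variational problem \eqref{eq:Theta}. The barriers enter through the tunnelling action $\int\sqrt c\,|du|$ and not through the heights of their saddles. To our knowledge, this optimal time has not been determined before. The optimal family is built with knowledge of the target. We then show that hyperbolic tangent samplers reach the same order without knowing the target weights, and that the gain survives the coupling with a projected critic (Theorem~\ref{thm:coupled}). The last result needs no monotonicity, no concavity of the Hamiltonian and no lower bound on the discount rate.

Several tools are borrowed. Bounding the rate of an observable by the Cauchy--Schwarz inequality is the standard route to speed limits \citep{hamazaki2022,vanvu2023}; see also \citet[Section~2]{chen2026}. The metric $\sqrt c\,|du|$ comes from \citet{agmon1982} and from the theory of phase transitions \citep{baldo1990}, and deducing slow motion from an energy budget is the method of \citet{bronsard1990}. The link between optimal conductors and the Kantorovich problem is due to \citet{bouchitte2001}. All our statements concern population flows in fictitious time. We do not study sampling error or time discretization.

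Section~\ref{sec:setting} describes the two iterations and the geometry of the wells. Section~\ref{sec:optimal} determines the optimal time. Section~\ref{sec:tanh} treats hyperbolic tangent samplers, and Section~\ref{sec:coupled} the coupled flows.

\section{Relaxed control with a multi-well cost}\label{sec:setting}
\subsection{The control problem}
We use a control-affine model with drift $b_0(x)+B(x)u$, volatility $\sigma$ and reward $f_0(x)-\kappa c(u)$, where $x\in\R^d$ and $u\in\R^n$. The discount rate $\beta>0$ and the entropy parameter $\lambda>0$ are fixed, and $\kappa\geq1$ tends to infinity. Constants $C$ never depend on $\kappa$.

\begin{assumption}\label{ass}
(i) The functions $f_0,b_0,B$ are smooth and $\mathbb Z^d$-periodic, and $\sigma$ is a constant invertible matrix.

(ii) The cost $c\geq0$ is smooth, it and its derivatives have polynomial growth, and $\liminf_{|u|\to\infty}c(u)/|u|^2>0$. Its zeros are the wells $u_1,\dots,u_N$, $N\geq2$, and $H_a:=\nabla^2c(u_a)\succ0$.
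\end{assumption}
This assumption holds throughout. For $z\in\R^n$, a density $\pi$ on $\R^n$ and a function $v$ of the state, put
\[
\gamma_z(u)\propto e^{(z\cdot u-\kappa c(u))/\lambda},\qquad m(\pi)=\int u\,\pi(u)du,\qquad F(\pi)=\lambda\KL(\pi\|\gamma_0),\qquad z_v=B^\top\nabla v.
\]
Thus $\gamma_{z_v(x)}$ is the Gibbs law of the Hamiltonian at $x$. After a constant is added to the reward, the entropy-regularized problem is $V(x)=\sup_\pi J(x,\pi)$, where
\begin{gather*}
J(x,\pi)=\E_x\int_0^\infty e^{-\beta t}\big(f_0(X_t)-F(\pi_t(X_t,\cdot))\big)dt,\\
dX_t=\big(b_0(X_t)+B(X_t)m(\pi_t(X_t,\cdot))\big)dt+\sigma dW_t.
\end{gather*}
The supremum is over policies for which the state equation is well posed, the drift is square integrable on bounded time intervals, and the discounted reward is integrable. Define
\[
\cL_0=b_0\cdot\nabla+\tfrac12\mathrm{Tr}[\sigma\sigma^\top\nabla^2],\qquad
\cE(v,\pi)=f_0+(\cL_0-\beta)v+z_v\cdot m(\pi)-F(\pi).
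\]
For smooth periodic $v$, It\^o's formula gives
\begin{equation}\label{eq:ito}
J(x,\pi)-v(x)=\lim_{T\to\infty}\E_x\int_0^Te^{-\beta t}\cE(v,\pi_t)(X_t)\,dt.
\end{equation}

\subsection{The pointwise and amortized iterations}
The pointwise iteration of \citet{fengC} is
\begin{equation}\label{eq:pointwise}
du^x_\tau=\big(z_{v^\tau}(x)-\kappa\nabla c(u^x_\tau)\big)d\tau+\sqrt{2\lambda}\,d\widetilde W_\tau,\qquad \partial_\tau v^\tau=\cE(v^\tau,\pi_\tau),
\end{equation}
where $\pi_\tau(x,\cdot)$ is the law of $u^x_\tau$. The amortized iteration of \citet{fengA} uses an actor $T_\phi(x,\xi)\sim\pi_\phi(x,\cdot)$ with noise $\xi\sim\omega$, a critic $v_\theta$, and a sampling law $\rho$, which we keep fixed. With the Langevin velocity $\mathbf V=z_{v_\theta}-\kappa\nabla c-\lambda\nabla_u\ln\pi_\phi$, it reads
\begin{equation}\label{eq:amortized}
\frac{d}{d\tau}T_\phi=P_\phi\big[\mathbf V(x,T_\phi)\big],\qquad \frac{d}{d\tau}v_\theta=\Pi_\theta\big[\cE(v_\theta,\pi_\phi)\big].
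\end{equation}
Here $P_\phi$ and $\Pi_\theta$ are the orthogonal projections onto the tangent spaces of the two families, in $L^2(\rho\otimes\omega)$ and $L^2(\rho)$ respectively.

When the critic is frozen, we write $z=z_{v_\theta}$ and measure progress by the Gibbs gap
\[
\cK(\pi)=\lambda\int\KL\big(\pi(x,\cdot)\,\|\,\gamma_{z(x)}\big)\rho(dx).
\]
Since $\mathbf V=-\lambda\nabla_u\ln(\pi_\phi/\gamma_z)$, the chain rule gives $\dot\cK=-\langle\mathbf V,\dot T\rangle=-\|\dot T\|^2$. Damping the Gram matrix turns the last equality into $\leq$. Our lower bound uses only this property.

\begin{definition}
A \emph{descent path} is a locally absolutely continuous curve $T_\tau\in L^2(\rho\otimes\omega;\R^n)$, with conditional laws $\pi_\tau$, such that $\cK(\pi_\tau)$ is finite and continuous and
\begin{equation}\label{eq:descent}
\int_\tau^{\tau'}\|\dot T_s\|^2ds\leq\cK(\pi_\tau)-\cK(\pi_{\tau'}),\qquad\tau<\tau'.
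\end{equation}
\end{definition}

\subsection{Weights of the wells and the Agmon norm}
Here and in Theorem~\ref{thm:main}, $\rho$ is carried by a finite pool of states with masses $\rho_x>0$, and $z$ does not depend on $\kappa$. We write $\langle\pi,\chi\rangle=\sum_x\rho_x\int\chi(x,u)\pi(x,u)du$. A \emph{weight} $p=(p_{x,a})$ assigns to each state a probability vector on the wells. We write $\pi^\kappa\Rightarrow p$ if $\pi^\kappa(x,\cdot)$ converges weakly to $\sum_ap_{x,a}\delta_{u_a}$ for every $x$. By Laplace's method $\gamma_z\Rightarrow q$, where $q_{x,a}\propto e^{z(x)\cdot u_a/\lambda}(\det H_a)^{-1/2}$. The part of the Gibbs gap that is due to wrong weights is
\[
k(p)=\lambda\sum_{x,a}\rho_x\,p_{x,a}\ln\frac{p_{x,a}}{q_{x,a}}.
\]
The Agmon distance $S(u,u')$ is the infimum of $\int\sqrt{c(\Upsilon)}\,|\Upsilon'|$ over curves $\Upsilon$ from $u$ to $u'$. Put $S_{ab}=S(u_a,u_b)$. For $y\in\R^N$ with zero sum, Kantorovich duality gives two formulas for the same norm:
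\begin{equation}\label{eq:norm}
\begin{aligned}
|y|_S&=\max\Big\{\sum_a\psi_ay_a:\ |\psi_a-\psi_b|\leq S_{ab}\Big\}\\
&=\min\Big\{\sum_{a\neq b}S_{ab}j_{ab}:\ j\geq0,\ \sum_{b\neq a}(j_{ba}-j_{ab})=y_a\Big\}.
\end{aligned}
\end{equation}
For differences of weights we set $\|y\|_S=\sum_x\rho_x|y_x|_S$. Let $\cC$ be the set of smooth functions $\chi$ on $\R^n$ whose gradient has compact support, with $|\nabla\chi|^2<c$ on that support. In particular, $\chi$ is constant near each well.

\begin{lemma}\label{lem:energy}
(i) $|y|_S=\sup_{\chi\in\cC}\sum_a\chi(u_a)y_a$.

(ii) $\kappa\langle\pi,c\rangle\leq2\cK(\pi)+C$ for every $\pi$.

(iii) If $\pi^\kappa\Rightarrow p$, $\cK(\pi^\kappa)\leq r$, and $\chi(x,\cdot)\in\cC$ for each $x$, then
\[
\limsup_{\kappa\to\infty}\kappa\langle\pi^\kappa,|\nabla_u\chi|^2\rangle\leq r-k(p).
\]
In particular, $k(p)\leq r$.
\end{lemma}
\begin{proof}
(i) Functions in $\cC$ are $1$-Lipschitz for $S$, which gives one inequality. Conversely, suppose $|\psi_a-\psi_b|<\vartheta S_{ab}$ for all $a\neq b$ and some $\vartheta<1$. For small $\delta>0$, the function
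\[
\min\Big\{\max_a\psi_a,\ \min_a\big[\psi_a+\vartheta\,(S(\cdot,u_a)-\delta)_+\big]\Big\}
\]
equals $\psi_a$ near $u_a$ and is constant outside a compact set. Its gradient is at most $\vartheta\sqrt c$ almost everywhere. Mollification at a small scale gives a function in $\cC$ with the same values at the wells.

(ii)--(iii) We apply at each state the entropy inequality $\int g\,d\pi\leq\lambda\KL(\pi\|\gamma_z)+\lambda\ln\int e^{g/\lambda}d\gamma_z$. For $g=\kappa c/2$ the last term is bounded by Laplace's method, which proves (ii). Next take $g=\kappa|\nabla_u\chi|^2+\alpha$, with $\alpha$ bounded and continuous. The potential $c-|\nabla_u\chi|^2$ is positive off the wells, and it agrees with $c$ near the wells and near infinity. Hence the last term tends to $\lambda\ln\sum_aq_{x,a}e^{\alpha(x,u_a)/\lambda}$. The upper limit in (iii) is therefore at most
\[
r-\sum_x\rho_x\Big[\sum_ap_{x,a}\alpha(x,u_a)-\lambda\ln\sum_aq_{x,a}e^{\alpha(x,u_a)/\lambda}\Big].
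\]
The supremum of the subtracted sum over $\alpha$ is $k(p)$.
\end{proof}

We also fix smooth compactly supported functions $\chi_a:\R^n\to[0,1]$, equal to $1$ near $u_a$ and to $0$ near the other wells. They satisfy $|\nabla\chi_a|^2\leq Cc$.

\section{The optimal time of the actor flow}\label{sec:optimal}
\subsection{Frozen critic}
Fix an initial weight $p^0$ and levels $0<K_1<k(p^0)<K_0$. Initial policies are called \emph{prepared} if $\pi_0^\kappa\Rightarrow p^0$ and $\limsup_\kappa\cK(\pi^\kappa_0)\leq K_0$. For paths that start from them, let
\[
\tau^\kappa(r)=\inf\{\tau\geq0:\ \cK(\pi^\kappa_\tau)\leq r\}.
\]
Since $K_1<k(p^0)$, mass must cross a barrier before the level $K_1$ is reached. Define
\begin{equation}\label{eq:Theta}
\boxed{\quad\Theta=\inf_P\int_{K_1}^{K_0}\frac{\|P'(r)\|_S^2}{r-k(P(r))}\,dr.\quad}
\end{equation}
The infimum is over absolutely continuous curves of weights with $P(K_0)=p^0$ and $k(P(r))\leq r$ for all $r$, with the convention $0/0=0$.

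\begin{theorem}\label{thm:main}
(i) Every sequence of descent paths with prepared initial policies satisfies
\[
\liminf_{\kappa\to\infty}\tau^\kappa(K_1)/\kappa\geq\Theta.
\]
In particular, this holds for the actor flows of arbitrary smooth families, which may depend on $\kappa$ and on the target.

(ii) There are one-parameter families of smooth invertible samplers with Gaussian noise, and prepared initial policies in them, whose actor flows satisfy $\tau^\kappa(K_1)/\kappa\to\Theta$.

(iii) With $D=\min\{\|p-p^0\|_S:k(p)\leq K_1\}>0$,
\[
\frac{2D^2}{K_0^2-K_1^2}\leq\Theta\leq\frac{2D^2}{(K_0-k(p^0))^2}.
\]
\end{theorem}

\begin{proof}[Proof of (i)]
We may pass to a subsequence along which $\tau^\kappa(K_1)/\kappa$ has a finite limit. Let $\chi$ be smooth with bounded gradient. Then $\frac d{d\tau}\langle\pi_\tau,\chi\rangle=\int\E[\nabla_u\chi(x,T_\tau)\cdot\dot T_\tau]d\rho$. By \eqref{eq:descent} and the Cauchy--Schwarz inequality,
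\begin{equation}\label{eq:CS}
|\langle\pi_{\tau'}-\pi_\tau,\chi\rangle|^2\leq\big(\cK(\pi_\tau)-\cK(\pi_{\tau'})\big)\int_\tau^{\tau'}\langle\pi_s,|\nabla_u\chi|^2\rangle ds.
\end{equation}
Let $p^\kappa_{x,a}(\tau)=\int\chi_a(u)\pi^\kappa_\tau(x,u)du$. Lemma~\ref{lem:energy}(ii) and \eqref{eq:CS} give
\begin{equation}\label{eq:holder}
|p^\kappa(\tau')-p^\kappa(\tau)|^2\leq C\big(\cK(\pi^\kappa_\tau)-\cK(\pi^\kappa_{\tau'})\big),\qquad\tau<\tau'\leq\tau^\kappa(K_1).
\end{equation}
Hence the curves $r\mapsto p^\kappa(\tau^\kappa(r))$ are uniformly $\frac12$-H\"older on $[K_1,K_0]$. Along a further subsequence they converge uniformly to a curve $P$. By Helly's theorem we may also assume that $\tau^\kappa(r)/\kappa$ converges pointwise to a nonincreasing function $t(r)\geq0$. Lemma~\ref{lem:energy}(ii) shows that the laws concentrate on the wells, so $\pi^\kappa_{\tau^\kappa(r)}\Rightarrow P(r)$. We have $P(K_0)=p^0$ by \eqref{eq:holder}, and $k(P(r))\leq r$ by Lemma~\ref{lem:energy}(iii).

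Fix $r<r'$ and $\chi(x,\cdot)\in\cC$, and apply \eqref{eq:CS} on $[\tau^\kappa(r'),\tau^\kappa(r)]$. Unless this interval is a point, $\cK$ takes values in $[r,r']$ on it. By \eqref{eq:holder}, every limit of weights at times in these intervals is $P(\bar r)$ for some $\bar r\in[r,r']$. Lemma~\ref{lem:energy}(iii) therefore bounds $\kappa\langle\pi^\kappa_s,|\nabla_u\chi|^2\rangle$ by $r'-\min_{[r,r']}k\circ P+o(1)$, uniformly on the interval. Let $\kappa\to\infty$, and then take the supremum over $\chi$ using Lemma~\ref{lem:energy}(i). We obtain
\[
\|P(r')-P(r)\|_S^2\leq(r'-r)\big(t(r)-t(r')\big)\Big(r'-\min_{[r,r']}k\circ P\Big).
\]
Summing square roots over disjoint intervals shows that $P$ is absolutely continuous. Dividing by $(r'-r)^2$ and letting $r'\downarrow r$ gives the speed limit
\begin{equation}\label{eq:speed}
\|P'(r)\|_S^2\leq-t'(r)\big(r-k(P(r))\big)\qquad\text{for a.e. }r.
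\end{equation}
Thus $\Theta\leq\int_{K_1}^{K_0}(-t')\,dr\leq t(K_1)$.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: a smooth path of weights.} Fix a small $\delta>0$ and a curve $P$ whose integral in \eqref{eq:Theta} is at most $\Theta+\delta$. Then $P'\in L^2$. Put $P_\delta=(1-\delta)P+\delta q$. Since $k$ is convex and $k(q)=0$,
\[
r-k(P_\delta)\geq(1-\delta)(r-k(P))+\delta K_1.
\]
So $P_\delta$ has positive entries, its denominator is bounded below, and its integral is no larger. Write $s=K_0-r$, and choose measurable minimal fluxes in \eqref{eq:norm} for the $s$-derivative of $P_\delta$. Approximate them in $L^2$ by smooth positive fluxes $j_{x,ab}(s)$, defined on $[0,\bar s]$ with $\bar s$ slightly larger than $K_0-K_1$. Solve $\dot p_{x,a}=\sum_{b\neq a}(j_{x,ba}-j_{x,ab})$ with $p(0)=P_\delta(K_0)$. For a close enough approximation, $p$ has positive entries and
\begin{equation}\label{eq:smoothpath}
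\cB(s):=K_0-s-k(p(s))>0,\qquad\int_0^{\bar s}\frac1\cB\Big(\sum_{x,\,a\neq b}\rho_xS_{ab}j_{x,ab}\Big)^2ds\leq\Theta+2\delta.
\end{equation}

\emph{Step 2: bridges.} For $a\neq b$ choose a smooth curve $\Upsilon_{ab}:[0,t_{ab}]\to\R^n$ from $u_a$ to $u_b$ with
\[
\int c(\Upsilon_{ab})\,dt=\int|\Upsilon_{ab}'|^2dt=:S'_{ab}\leq(1+\delta)S_{ab}.
\]
To find one, traverse a nearly minimal curve at speed $\sqrt{c+\delta'}$ with $\delta'$ small, and then rescale time linearly to make the two integrals equal. Let $L_a=(\lambda H_a^{-1})^{1/2}$, and let $L_{ab}(t)$ interpolate affinely from $L_a$ to $L_b$. Define the Gaussian densities $g_a=\cN(u_a,L_a^2/\kappa)$ and $g_{ab,t}=\cN(\Upsilon_{ab}(t),L_{ab}(t)^2/\kappa)$, and put $\nu_{ab}=\int_0^{t_{ab}}g_{ab,t}\,dt$. We share the energy $\cB$ among the bridges according to their fluxes:
\[
\Sigma=\sum_{x,\,a\neq b}\rho_xS'_{ab}j_{x,ab},\qquad\mu_{x,ab}=\cB\,j_{x,ab}/\Sigma.
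\]
From now on we suppress $x$. For large $\kappa$, define probability densities
\begin{equation}\label{eq:family}
\pi_s=\sum_a\tilde p_a(s)g_a+\frac1\kappa\sum_{a\neq b}\mu_{ab}(s)\nu_{ab},\qquad\tilde p_a=p_a-\frac1\kappa\sum_{b\neq a}t_{ab}\mu_{ab}.
\end{equation}

\emph{Step 3: the sampler.} The affine field $U_{ab,t}(u)=\Upsilon_{ab}'+L_{ab}'L_{ab}^{-1}(u-\Upsilon_{ab})$ satisfies $\partial_tg_{ab,t}+\nabla\cdot(g_{ab,t}U_{ab,t})=0$. Put $\tilde\jmath_{ab}=j_{ab}+\dot\mu_{ab}(t_{ab}-t)/\kappa$ and
\[
U_s=\frac1{\pi_s}\sum_{a\neq b}\int_0^{t_{ab}}\tilde\jmath_{ab}\,g_{ab,t}U_{ab,t}\,dt.
\]
Integration by parts in $t$ gives
\[
-\nabla\cdot(\pi_sU_s)=\sum_{a\neq b}\Big[j_{ab}(g_b-g_a)+\frac{\dot\mu_{ab}}\kappa(\nu_{ab}-t_{ab}g_a)\Big]=\partial_s\pi_s.
\]
Since $\mu_{ab}>0$, the smooth field $U_s$ has linear growth for each $\kappa$. Its flow therefore consists of diffeomorphisms that carry $\pi_0$ to $\pi_s$. Composing it with the Knothe--Rosenblatt map from $\cN(0,I_n)$ to $\pi_0$ defines the sampler $T_s$.

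Bound $\pi_s$ below by its bridge part and apply the Cauchy--Schwarz inequality. Since $\int|U_{ab,t}|^2g_{ab,t}=|\Upsilon'_{ab}|^2+O(1/\kappa)$, the Gram coefficient $G(s)=\|\partial_sT_s\|^2$ satisfies
\begin{equation}\label{eq:gram}
G(s)\leq\sum_{x,\,a\neq b}\rho_x\int_0^{t_{ab}}\frac{\kappa\tilde\jmath_{ab}^{\,2}}{\mu_{ab}}\int|U_{ab,t}|^2g_{ab,t}\,du\,dt=\kappa\Big(\frac{\Sigma^2}{\cB}+o(1)\Big).
\end{equation}
Here and below, limits are uniform in $s$.

\emph{Step 4: the Gibbs gap.} We claim that
\begin{equation}\label{eq:Alimits}
A_a:=\lambda\int g_a\ln\frac{\pi_s}{\gamma_z}\longrightarrow\lambda\ln\frac{p_a}{q_a},\qquad A_{ab}:=\frac\lambda\kappa\int\nu_{ab}\ln\frac{\pi_s}{\gamma_z}\longrightarrow S'_{ab}.
\end{equation}
Laplace's method gives $\int g_a\ln(g_a/\gamma_z)\to-\ln q_a$. Since $\ln(1+y)\leq\sqrt y$ for $y\geq0$,
\[
0\leq\int g_a\ln\frac{\pi_s}{\tilde p_ag_a}\leq C\sum_{b\neq a}\int\sqrt{g_ag_b}+C\kappa^{-1/2}\longrightarrow0.
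\]
This proves the first limit. For the second, note that $\mu_{ab}\nu_{ab}/\kappa\leq\pi_s\leq C\kappa^{n/2}$. Also $\int\nu_{ab}\ln\nu_{ab}\geq-C$, because $\nu_{ab}$ has fixed mass and bounded second moment. Thus $\int\nu_{ab}\ln\pi_s=O(\ln\kappa)$, and $A_{ab}=\int c\,\nu_{ab}+O(\kappa^{-1}\ln\kappa)\to S'_{ab}$.

By \eqref{eq:family}, $\cK(\pi_s)=\sum_x\rho_x\big(\sum_a\tilde p_aA_a+\sum_{a\neq b}\mu_{ab}A_{ab}\big)$. Since $\int\partial_s\pi_s=0$, its derivative is the same expression with $\tilde p_a$ and $\mu_{ab}$ replaced by their derivatives. Hence \eqref{eq:Alimits} shows that $\cK(\pi_s)$ converges to $k(p(s))+\cB(s)=K_0-s$ in $C^1([0,\bar s])$.

\emph{Step 5: the time.} The actor flow of this family is $\dot s=-G(s)^{-1}\frac d{ds}\cK(\pi_s)$. For large $\kappa$ it moves to the right and reaches the level $K_1$ before $\bar s$. By \eqref{eq:smoothpath} and \eqref{eq:gram},
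\[
\limsup_{\kappa\to\infty}\frac{\tau^\kappa(K_1)}\kappa\leq\int_0^{\bar s}\frac{\Sigma^2}{\cB}\,ds\leq(1+\delta)^2(\Theta+2\delta).
\]
The initial gap tends to $K_0$, and the initial weight tends to $(1-\delta)p^0+\delta q$. Letting $\delta\to0$ slowly enough with $\kappa$ gives prepared initial policies and an upper limit at most $\Theta$. Part (i) gives the matching lower limit.
\end{proof}

\begin{proof}[Proof of (iii)]
Every admissible curve has length at least $D$, and its denominator is at most $r$. The lower bound follows from the Cauchy--Schwarz inequality. For the upper bound, move along the segment from $p^0$ to a minimizer in the definition of $D$. Use the speed $2D(r-k(p^0))/(K_0-k(p^0))^2$ while $r$ decreases from $K_0$ to $k(p^0)$, and then stop. By convexity $k\leq k(p^0)$ on the segment, and integration gives the bound.
\end{proof}

\subsection{Moving critic}
A moving critic can supply free energy to the actor. The order $\kappa$ remains a lower bound unless the critic oscillates strongly. Here $\rho$ is any fixed probability measure.

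\begin{proposition}\label{prop:moving}
Consider the actor flow in \eqref{eq:amortized} on $[0,\tau]$, for any smooth family and any evolution of the critic. Suppose that $\int F(\pi_0)d\rho\leq M$, $\|z_s\|_\infty\leq M$ and $\int_0^\tau\|\partial_sz_s\|_\infty ds\leq M\sqrt\kappa$. Then, with $C$ depending only on $c,\lambda,M$ and the cutoffs,
\[
\int\Big|\int\chi_a(u)(\pi_\tau-\pi_0)(x,u)\,du\Big|\rho(dx)\leq C\sqrt{\tau/\kappa}.
\]
\end{proposition}
\begin{proof}
Let $F_s=\int F(\pi_s)d\rho$ and $\bar F=1+\sup_{s\leq\tau}F_s$. Lemma~\ref{lem:energy}(ii), applied at each state with $z=0$, gives $\langle\pi_s,c\rangle\leq C\bar F/\kappa$. The chain rule gives $\dot F_s=-\|\dot T_s\|^2+\int z_s\cdot\partial_sm(\pi_s)\,d\rho$.

Split $u=\chi(u)+(u-\chi(u))$ with $\chi=\sum_au_a\chi_a$, so that $|\nabla\chi|^2+|u-\chi|^2\leq Cc$. The first part contributes at most $\frac12\|\dot T_s\|^2+C\bar F/\kappa$ to $\dot F_s$. After integration by parts in time, the second part contributes at most $C(\bar F/\kappa)^{1/2}(2M+M\sqrt\kappa)$ in total. Therefore
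\[
\bar F+\int_0^\tau\|\dot T_s\|^2ds\leq C\big(1+\bar F^{1/2}+\bar F\tau/\kappa\big).
\]
If $\tau/\kappa$ is below a small constant, the left side is bounded, and the claim follows by Cauchy--Schwarz as in \eqref{eq:CS}. Otherwise the claim is trivial.
\end{proof}

\section{Hyperbolic tangent samplers in the quartic class}\label{sec:tanh}
In this section there is one state, $n=1$ and $c(u)=(u^2-1)^2$. The Agmon distance between the wells is $S_*=4/3=\int_\R\sech^4$. An optimal bridge satisfies $\Upsilon'=\sqrt{c(\Upsilon)}$, whose solution is $\Upsilon=\tanh$. This is the step from which the actors of \citet{fengA} are built. Their experiments use a fixed width at $\kappa=1$. We scale the width with the barrier:
\[
w=\frac{\eps}{S_*\kappa},\qquad 0<\eps\leq1.
\]

\subsection{The monotone actor}
Consider their monotone actor with one step, and train all four coefficients:
\begin{equation}\label{eq:monotone}
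T(\xi)=\alpha_0+e^{\alpha_1}\xi+e^{\alpha_2}Y,\qquad Y=\tanh\frac{\xi-\ell}w,\qquad\xi\sim\cN(0,1).
\end{equation}
The flow does not depend on the coordinates, so we write $T=Y+\kappa^{-1/2}\zeta$ with $\zeta=y_0+y_1\xi+y_2Y$ and $y_1>0$. Let $p=\mathbb P(\xi>\ell)$, and let $I(p)$ be the standard normal density at $\ell$.

\begin{proposition}\label{prop:monotone}
Freeze the critic, and start the actor flow of \eqref{eq:monotone} from a point $(\ell,y)$ independent of $\kappa$. In the time $t=\tau/\kappa$, the weight $p$ converges to the solution of
\[
\frac{dp}{dt}=-\frac{\eps I(p)}{S_*^2}\,\cF'(p),\qquad\cF(p)=\eps I(p)+\frac\lambda2\ln\Big(1-\frac{I(p)^2}{p(1-p)}\Big)-2zp.
\]
The convergence is uniform on every interval $[0,t_1]$ on which this solution stays in $(0,1)$.
\end{proposition}
\begin{proof}
Up to an additive constant, $\cK=\kappa\E c(T)-z\E T-\lambda\E\ln\partial_\xi T$. Expand
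\[
\kappa c(T)=\kappa c(Y)+\sqrt\kappa\,c'(Y)\zeta+\tfrac12c''(Y)\zeta^2+4\kappa^{-1/2}Y\zeta^3+\kappa^{-1}\zeta^4.
\]
Since $c(Y)=\sech^4((\xi-\ell)/w)$, the mean of the first term tends to $\eps I(p)$. The mean of the second is $O(\sqrt\kappa\,w)$. Moreover, $\E\ln\partial_\xi T=\ln(y_1/\sqrt\kappa)+O(w\ln^2\kappa)$. These estimates survive differentiation in $(\ell,y)$: after translating $\xi$ by $\ell$, no derivative falls on $Y$. Thus $\cK$ converges in $C^1_{\rm loc}$ to
\[
\cK_\infty=\eps I(p)+4\,\E\big(y_0+y_1\xi+y_2\sgn(\xi-\ell)\big)^2-\lambda\ln y_1-2zp+\text{const}.
\]
This function is strongly convex in $y$, and it tends to infinity as $|y|\to\infty$ or $y_1\to0$, locally uniformly in $\ell$. The mean conditional variance of $\xi$ given $\sgn(\xi-\ell)$ is $1-I(p)^2/(p(1-p))$. Hence the minimum over $y$, attained at $y^*(\ell)$, equals $\cF(p)$ plus a constant.

Stop the flow when $\ell$ leaves a compact neighborhood of the limiting trajectory. Since $\cK$ decreases, $y$ stays in a compact set and $\int\|\partial_tT\|^2dt\leq C\kappa$. The normal equations are
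\[
\langle\partial_\ell T,\partial_tT\rangle=-\kappa\,\partial_\ell\cK,\qquad\langle\nabla_yT,\partial_tT\rangle=-\kappa\nabla_y\cK.
\]
The second gives $\nabla_y\cK\to0$ in $L^2(dt)$, so $y-y^*(\ell)\to0$ in $L^2(dt)$. For the first, $\|\partial_\ell T\|^2/\kappa\to S_*^2I(p)/\eps$. The inner products of $\partial_\ell T$ with $1,\xi,Y$ are bounded, and the Gram matrix of these three functions is uniformly positive. Hence $\langle\partial_\ell T,\partial_tT\rangle=\|\partial_\ell T\|^2\,\partial_t\ell+O(\|\partial_tT\|)$. Since $dp/d\ell=-I(p)$, we get $\partial_t\ell=\eps\cF'(p)/S_*^2+o(1)$ in $L^2(dt)$. Gronwall's lemma gives the convergence and shows that the stopping does not occur.
\end{proof}

\subsection{Equality in the speed limit}
The actor \eqref{eq:monotone} moves its weights on the optimal time scale. However, its law within each well is a truncated Gaussian, and the resulting bias in $\cF$ does not vanish with $\eps$. We remove the bias by using separate noises for the step and for the spread:
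\begin{equation}\label{eq:logistic}
T_\eta=Y+\varsigma\xi',\qquad Y=\tanh\frac{\eta+\xi}w,\qquad\varsigma^2=\frac\lambda{8\kappa}.
\end{equation}
Here $\xi$ has the logistic density $\varrho(y)=e^y/(1+e^y)^2$, and $\xi'\sim\cN(0,1)$ is independent of $\xi$. Up to an affine map, $Y$ is the binary concrete variable of \citet{maddison2017} and \citet{jang2017}. Let $p=1/(1+e^{-\eta})$, and let $\pi_\eta$ be the density of $T_\eta$. Write $m(\eta)=m(\pi_\eta)$, $F(\eta)=F(\pi_\eta)$ and $G(\eta)=\E|\partial_\eta T_\eta|^2$.

\begin{lemma}\label{lem:logistic}
(i) The functions $m$ and $F$, and each of their derivatives, are bounded uniformly in $\eta\in\R$, $\kappa\geq1$ and $\eps\leq1$.

(ii) For fixed $\eps$, locally uniformly in $\eta$,
\[
m\to2p-1,\qquad F\to\lambda(\ln2-h(p))+\eps p(1-p),\qquad G/\kappa\to S_*^2\,p(1-p)/\eps,
\]
where $h$ is the binary entropy. The first two limits hold in $C^1_{\rm loc}$.
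\end{lemma}
\begin{proof}
The quantity $\kappa\E c(Y)=\kappa w\int\sech^4(y)\varrho(wy-\eta)dy$ is at most $\eps/4$ and tends to $\eps p(1-p)$. This gives the limit of $G=w^{-2}\E c(Y)$. Let $Z=\int e^{-\kappa c/\lambda}du$, so that $Z/\varsigma\to2\sqrt{2\pi}$. Let $\mathcal I\geq0$ be the mutual information between $Y$ and $T_\eta$. Then
\[
F=\kappa\E c(Y)+\frac\lambda8\E(6Y^2-2)+3\kappa\varsigma^4-\lambda\mathcal I+\lambda\ln\frac Z{\sqrt{2\pi e}\,\varsigma}.
\]
Hence $0\leq F\leq C$. Also $|m|\leq1$. Since $|\varrho^{(l)}|\leq C_l\varrho$, we have $|\partial_\eta^l\pi_\eta|\leq C_l\pi_\eta$. Differentiating under the integral and using $\int\pi|\ln(\pi/\gamma_0)|\leq\KL(\pi\|\gamma_0)+1$ proves (i).

By (i), pointwise convergence suffices in (ii). The limit of $m$ is clear, so it remains to show that $\mathcal I\to h(p)$. The signs of $Y$ and $T_\eta$ agree with probability tending to one, so data processing gives $\liminf\mathcal I\geq h(p)$. For the converse, condition on whether $\eta+\xi$ lies below, inside or above $[-\kappa^{-1/2},\kappa^{-1/2}]$. This label has entropy $h(p)+o(1)$. On the two outer events, $T_\eta$ has conditional variance $\varsigma^2(1+o(1))$. The middle event has probability $O(\kappa^{-1/2})$, and the conditional variance there is bounded. The Gaussian bound on entropy gives $\mathcal I\leq h(p)+o(1)+O(\kappa^{-1/2}\ln\kappa)$.
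\end{proof}

The actor flow of \eqref{eq:logistic} is $\dot\eta=A(\eta,z):=(zm'(\eta)-F'(\eta))/G(\eta)$. By the lemma, locally uniformly in $(\eta,z)$,
\begin{equation}\label{eq:A}
\tau_*A(\eta,z)\longrightarrow\frac{2z}\lambda-\eta+\frac\eps\lambda(2p-1),\qquad\tau_*:=\frac{S_*^2\kappa}{\eps\lambda}.
\end{equation}
For a frozen critic, the Gibbs gap tends to $r(p)=k(p)+\eps p(1-p)$. In the time $t=\tau/\kappa$, the limiting flow is therefore
\[
\frac{dp}{dt}=-\frac\eps{S_*^2}\,p(1-p)\,r'(p).
\]
This is a Fisher--Rao, or birth--death, flow for the weights, although the samples are only transported. It satisfies $S_*^2(dp/dt)^2=-(dr/dt)(r-k(p))$, which is equality in \eqref{eq:speed}. The same family achieves this equality for every $z$. To attain the total time $\Theta\kappa$, one must also tune the bridge energy along the path, as in \eqref{eq:family}.

\section{The coupled actor--critic flows}\label{sec:coupled}
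Let $c(u)=\sum_{i=1}^n(u_i^2-1)^2$, which has $2^n$ wells. We use \eqref{eq:logistic} in each coordinate, with independent noises and parametrized logits $\eta_i(x)$. Expanding the square shows that the actor projection in \eqref{eq:amortized} selects the available logit velocity that minimizes
\begin{equation}\label{eq:regression}
\sum_i\int G(\eta_i)\big(\dot\eta_i-A(\eta_i,z_{v,i})\big)^2d\rho.
\end{equation}
The next bound applies to any logit model, critic and sampling law. It involves only the errors of the two regressions over the state. The discarded Langevin velocity, which would drain the bridge, does not appear.

\begin{proposition}\label{prop:defect}
Let $(\eta,v)$ be smooth in $(\tau,x)$ and periodic in $x$, with $\eta=0$ at $\tau=0$. Suppose that, everywhere,
\[
|v|,\ |z_{v,i}|,\ |\eta_i|\leq M,\qquad\tau_*|\partial_\tau\eta_i-A(\eta_i,z_{v,i})|\leq\delta,\qquad|\partial_\tau v-\cE(v,\pi_\eta)|\leq\delta.
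\]
Then, for $\kappa\geq\kappa_0(\eps,\lambda,M)$ and with $C=C(\lambda,M)$,
\[
0\leq V(x)-J(x,\pi_{\eta_\tau})\leq\frac2\beta\|f_0\|_\infty e^{-\tau/\tau_*}+\frac{Cn}\beta(\eps+\delta).
\]
\end{proposition}
The proof compares the actor with the Gibbs policy of a time-averaged critic. This device is familiar from regularized value iteration in discrete time \citep{vieillard2020}.
\begin{proof}
Write $\mathrm{err}$ for any term bounded by $Cn(\eps+\delta)$. Define $\bar v$ by $\tau_*\partial_\tau\bar v=v-\bar v$ and $\bar v^0=0$, and put $\bar z=z_{\bar v}$. Then $|\bar v|,|\bar z_i|\leq M$. The difference $e_i=\eta_i-2\bar z_i/\lambda$ starts at zero, and \eqref{eq:A} gives $|\tau_*\partial_\tau e_i+e_i|\leq2\eps/\lambda+\delta$. Hence $|e_i|\leq2\eps/\lambda+\delta$.

Let $\Lambda(z)=\lambda\sum_i\ln\cosh(z_i/\lambda)$. At the logits $2\bar z_i/\lambda$, one has $2p_i-1=\partial_i\Lambda(\bar z)$ and $\lambda\sum_i(\ln2-h(p_i))=\bar z\cdot\nabla\Lambda(\bar z)-\Lambda(\bar z)$. So Lemma~\ref{lem:logistic} gives, whenever $|\zeta_i|\leq M$,
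\begin{equation}\label{eq:tangent}
\zeta\cdot m(\pi_\eta)-F(\pi_\eta)=\Lambda(\bar z)+\nabla\Lambda(\bar z)\cdot(\zeta-\bar z)+\mathrm{err}.
\end{equation}
Put $R=f_0+(\cL_0-\beta)\bar v+\Lambda(\bar z)$. Taking $\zeta=z_v=\bar z+\tau_*\partial_\tau\bar z$ in \eqref{eq:tangent}, we find
\[
(1+\tau_*\partial_\tau)\partial_\tau\bar v=\partial_\tau v=(1+\tau_*\partial_\tau)R+\mathrm{err}.
\]
At each $x$, this is a linear ordinary differential equation for $\partial_\tau\bar v-R$. Initially $R=f_0$, and $|\partial_\tau\bar v|\leq2M/\tau_*\leq\eps$ at all times if $\kappa$ is large. Therefore $|R|\leq\|f_0\|_\infty e^{-\tau/\tau_*}+Cn(\eps+\delta)$.

Taking $\zeta=\bar z$ in \eqref{eq:tangent} gives $\cE(\bar v,\pi_\eta)=R+\mathrm{err}$. For any density $\pi$, the entropy inequality and Laplace's method give
\[
\bar z\cdot m(\pi)-F(\pi)\leq\lambda\ln\int e^{\bar z\cdot u/\lambda}d\gamma_0=\Lambda(\bar z)+\mathrm{err},
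\]
so $\cE(\bar v,\pi)\leq R+\mathrm{err}$. Apply \eqref{eq:ito} with $\bar v$ to an arbitrary policy and to $\pi_{\eta_\tau}$, and subtract.
\end{proof}

We now verify these hypotheses for finite-dimensional families and compare the two iterations. Let $\pi_0$ be the policy with $\eta=0$, and let $v^\circ=(\beta-\cL_0)^{-1}f_0$ be the value of the uncontrolled diffusion. Since $\pi_0$ is symmetric, $J(\cdot,\pi_0)=v^\circ-nF(0)/\beta$.

\begin{theorem}\label{thm:coupled}
The constants $C$ and $\delta_0$ below do not depend on $\eps$ or $\kappa$.

(i) Let $\rho$ be uniform on the torus. For each $\eps\in(0,1]$ there are finite-dimensional linear spaces of logits and critics, independent of $\kappa$, with the following property. For all large $\kappa$, the amortized iteration \eqref{eq:amortized}, started from $\pi_0$ and the projection of $J(\cdot,\pi_0)$, exists globally and satisfies
\[
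\|V-J(\cdot,\pi_{\phi_\tau})\|_\infty\leq C\Big[\exp\Big(-\frac{9\eps\lambda\tau}{16\kappa}\Big)+\eps\Big],\qquad\tau\geq0.
\]

(ii) Suppose that $B^\top\nabla v^\circ\not\equiv0$. There is $\delta_0>0$ such that, for each $\vartheta_0\in(0,1)$ and all large $\kappa$, every periodic classical solution of the pointwise iteration \eqref{eq:pointwise}, started from $\pi_0$ and $J(\cdot,\pi_0)$, satisfies
\[
\inf_x\big(V(x)-J(x,\pi_\tau)\big)\geq\delta_0,\qquad\tau\leq e^{\vartheta_0\kappa/\lambda}.
\]
\end{theorem}

\begin{proof}
Both parts use a standard estimate. Suppose that, on the torus,
\[
\partial_\tau v=(\cL_0-\beta)v+a\cdot\nabla v+g,\qquad|a|,\ |g|,\ \|v^0\|_{C^2}\leq L.
\]
Then, uniformly in time,
\begin{equation}\label{eq:parabolic}
\|v^\tau\|_{C^{1,1/2}}\leq C(L).
\end{equation}
Indeed, the maximum principle bounds $v$. The heat semigroup of $\sigma$ maps $L^\infty$ to $C^{1,1/2}$ with norm at most $C(1+t^{-3/4})$. In Duhamel's formula with a large auxiliary discount rate, the gradient terms can therefore be absorbed.

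\smallskip
(i) As long as $|\partial_\tau v-\cE|\leq1$, Lemma~\ref{lem:logistic}(i) and \eqref{eq:parabolic} bound $\|v\|_\infty$ and $\|z_{v,i}\|_{C^{1/2}}$ by a constant $M_1$. We take trigonometric polynomials of degree at most $N_c$ as critics. The initial critic is then bounded in every Sobolev norm, so $M_1$ does not depend on $\eps$, $\kappa$ or $N_c$. Put $M_2=1+4(M_1+1)/\lambda$. We work on the maximal initial interval on which
\begin{equation}\label{eq:bootstrap}
|\partial_\tau v-\cE|\leq1,\qquad|\eta_i|\leq M_2.
\end{equation}

\emph{The actor.} For large $\kappa$, any two values of $G$ on $[-M_2,M_2]$ have ratio at most $Q=Q(M_2)$. Choose a smooth nonnegative partition of unity $(\psi_j)$ whose supports have diameter at most $\eps^2$, with $\int\psi_j(1-\psi_j)\leq(4Q)^{-1}\int\psi_j$. Slightly mollified indicators of small cubes will do. Let each logit range over the span of the $\psi_j$, and let $\Pi^i$ be the projection onto this span in $L^2(G(\eta_i)\rho)$.

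In row $j$ of the normal equations, the entries are nonnegative and sum to $\int\psi_jG$. The off-diagonal entries make up at most a quarter of this sum. Considering the coefficient of largest modulus gives $\|\Pi^ig\|_\infty\leq2\|g\|_\infty$.

Put $g_i=\tau_*A(\eta_i,z_{v,i})+\eta_i$. By \eqref{eq:regression} and \eqref{eq:A},
\[
\tau_*\partial_\tau\eta_i=\Pi^ig_i-\eta_i,\qquad|g_i-2z_{v,i}/\lambda|\leq2\eps/\lambda.
\]
It follows that $|\eta_i|\leq M_2-1$. The actor error $\|\Pi^ig_i-g_i\|_\infty$ is at most three times the uniform distance from $g_i$ to the span. By the H\"older bound on $z_{v,i}$, it is at most $6(M_1+1)\eps/\lambda$.

\emph{The critic.} The logits are bounded in a fixed finite-dimensional space of smooth functions. By Lemma~\ref{lem:logistic}(i), each spatial derivative of $m(\pi_\eta)$ and $F(\pi_\eta)$ is bounded independently of $\kappa$ and $N_c$. Fix an integer $l>d/2+3$. The critic projection is also orthogonal in $H^l$. Ellipticity and interpolation therefore give, for some $c_0>0$,
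\[
\frac d{d\tau}\|v\|_{H^l}^2\leq-c_0\|v\|_{H^{l+1}}^2+C_\eps(1+\|v\|_{H^l}^2)\leq-\|v\|_{H^l}^2+C'_\eps(1+\|v\|_{L^2}^2).
\]
Thus $v$ is bounded in $H^l$ and $\cE$ is bounded in $H^{l-2}$, uniformly in $\tau$, $\kappa$ and $N_c$. The critic error is the Fourier tail of $\cE$, so it is at most $C''_\eps/N_c$. This holds at time zero as well. Choose $N_c$ so that this bound is at most $\eps/2$.

Both bounds in \eqref{eq:bootstrap} have been improved, and the parameters stay bounded. Hence the flow exists and satisfies \eqref{eq:bootstrap} for all times. Proposition~\ref{prop:defect} with $\delta=C\eps$ proves (i).

\smallskip
(ii) Fix $\vartheta\in(\vartheta_0,1)$, and suppose that $|z_{v,i}|\leq M$ up to time $\tau$. At a fixed state, the coordinates of $u^x$ are independent diffusions. Consider one of them, with generator $\mathcal G=(z-\kappa c')\partial_u+\lambda\partial_u^2$, where now $c(u)=(u^2-1)^2$. Let $\Psi=e^{\vartheta\kappa c/\lambda}$. We have $c'^2=16u^2c$ and $c''=12u^2-4$. If $2(1-\vartheta)\lambda\kappa\geq M^2$, Young's inequality gives
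\[
\frac{\lambda\,\mathcal G\Psi}{\vartheta\kappa\Psi}=zc'-(1-\vartheta)\kappa c'^2+\lambda c''\leq u^2\big(12\lambda-8(1-\vartheta)\kappa c\big)-3\lambda.
\]
Where the bracket on the right is positive, both $u$ and $\Psi$ are bounded. Hence
\begin{equation}\label{eq:lyap}
\mathcal G\Psi\leq\vartheta\kappa(C-3\Psi).
\end{equation}
This constant, and those below, do not depend on $M$. From a starting point $u$, \eqref{eq:lyap} gives $\E_u\Psi(u_\tau)\leq\Psi(u)+C$. Jensen's inequality, followed by an average over $u$, gives $\kappa\E c(u_\tau)\leq\kappa\E c(u_0)+C\leq C$.

Let $\mathcal H=\int\pi_\tau\ln\pi_\tau$ for this coordinate. The Fokker--Planck equation and the inequality $\int(\partial_u\pi_\tau)^2/\pi_\tau\geq2\pi e\cdot e^{2\mathcal H}$ of \citet{stam1959} give
\[
\dot{\mathcal H}=\kappa\E c''(u_\tau)-\lambda\int\frac{(\partial_u\pi_\tau)^2}{\pi_\tau}\leq C\kappa-\lambda e^{2\mathcal H}.
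\]
The bound $\mathcal H\leq\frac12\ln\kappa+C$ holds initially, so it persists. Since $\ln Z=-\frac12\ln\kappa+O(1)$, both $F(\pi_\tau)$ and $m(\pi_\tau)$ are bounded independently of $M$. By \eqref{eq:parabolic}, $|z_{v,i}|\leq M_0$ with $M_0$ independent of $M$. Taking $M=M_0+1$ and using continuity shows that all these bounds hold at all times.

By \eqref{eq:lyap} and optional stopping, the probability of hitting $0$ before time $\tau$ from $u$ is at most $e^{-\vartheta\kappa/\lambda}(\Psi(u)+C\kappa\tau)$. Also $\mathbb P(c(u_0)>\frac12)\leq C/\kappa$. Thus the probability of a sign change before time $e^{\vartheta_0\kappa/\lambda}$ tends to zero. Since $\pi_0$ is symmetric and $|u-\sgn u|^2\leq c(u)$, we get $m(\pi_\tau)\to0$ uniformly in $x$ on this time interval. Now $\cE(v^\circ,\pi_\tau)\leq z_{v^\circ}\cdot m(\pi_\tau)$, so \eqref{eq:ito} gives $J(\cdot,\pi_\tau)\leq v^\circ+o(1)$.

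Finally, consider the Gibbs policy of $v^\circ$. Its residual is $\lambda\ln\int e^{z_{v^\circ}\cdot u/\lambda}d\gamma_0\geq0$. This converges uniformly to $\Lambda(z_{v^\circ})$, which is bounded below by a positive constant on some ball. The drift of this policy is bounded uniformly in $\kappa$. By Girsanov's theorem, its discounted occupation time of the ball is bounded below, uniformly in $\kappa$ and in the starting point on the torus. So \eqref{eq:ito} gives $V\geq v^\circ+2\delta_0$ for some $\delta_0>0$ and all large $\kappa$. This proves (ii).
\end{proof}

The spaces in part (i) serve to show that the number of parameters need not grow with the barrier. Their size does grow with the state dimension. For other approximation classes, Proposition~\ref{prop:defect} gives the corresponding bound in terms of their regression errors.

\end{document}
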